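# Learning Unions of Few Polytopes under Log-Concave Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent hinge-minimax model of Raviv, Hazan and Osadchy describes a class as a union of $C$ polytopes, each cut out by $K$ hyperplanes. We prove that such a class can be learned to error $\epsilon$ under every log-concave density on $\mathbb R^n$, with time and sample size $\exp\big(2^{O(C)}\log^{O(1)}(nK/\epsilon)\big)$. For fixed $C$ this is quasi-polynomial in all other parameters. No margin and no separation between the components is assumed. The result covers every labeling determined by membership in $C$ polytopes, and it tolerates label noise of rate $(\epsilon/CK)^{O(C)}$. The output is a decision list of $(CK/\epsilon)^{O(C^2)}$ rules, rather than a union of $C$ polytopes. For a single polytope we also obtain a convex output. Given any sub-population of a log-concave background, we find $\lceil K\ln(4/\epsilon)\rceil$ half-spaces whose intersection contains all but $\epsilon$ of it. Their background probability exceeds by at most $\epsilon$ that of the best $K$ half-spaces containing the whole sub-population. The time is quasi-polynomial in $n$, $K$, $1/\epsilon$ and the inverse frequency of the sub-population.

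**Keywords:** Ensemble of Hyperplanes, Latent Components, Imbalanced Classification, Log-Concave Distributions, Cumulants

## 1. Introduction

An ensemble of hyperplanes is a non-linear classifier that costs only a few inner products to evaluate. Raviv et al. (2018) proposed two such ensembles for separating a rare class from a large background. The first is an intersection of $K$ half-spaces. The second is a union of $C$ such intersections, one for each latent component of the class. They represented the background by its mean and covariance and trained both models by alternating minimization. Their analysis bounds the generalization gap, for the latent model under a fixed assignment of examples to components. It does not show that training finds an accurate classifier.

The obstacle is that a label hides its cause. A positive example does not name its component, and a negative example does not name the hyperplanes that reject it. Without assumptions on the distribution, even one intersection is hard to learn under cryptographic assumptions (Klivans and Sherstov (2009)).

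For Gaussian data, the surface area method of Klivans et al. (2008) learns the latent model in time $n^{O(C^2\log K/\epsilon^4)}$. This is exponential in $1/\epsilon$, which is costly for a rare class, where $\epsilon$ must be smaller than the class frequency. The proper Gaussian learner of Tikhonov and Vasilyan (2026) is exponential in both $K$ and $1/\epsilon$. Diakonikolas et al. (2026a) learn one intersection with one-sided error, for distributions that are smooth relative to a Gaussian. Their time is $n^{O(m)}\exp(m^{O(m)})$ with $m=O(\log(K/\epsilon))$.

For general log-concave data, Vempala (2010) learns an intersection of $K$ centered half-spaces in time about $(n/\epsilon)^{O(K)}$. Diakonikolas et al. (2026b) learn arbitrary functions of $k$ half-spaces with strong noise tolerance, with an exponent of $n$ that is exponential in a power of $k$. For the latent model $k=CK$. The learners of Alman et al. (2026) and Patel and Vempala (2026) allow far more general distributions, and take time exponential in at least about $\sqrt n$.

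We show that the latent model is learnable under every log-concave density in time
$$\exp\big(2^{O(C)}\log^{O(1)}(nK/\epsilon)\big)$$
(Theorem 8 and Corollary 9). The bound is quasi-polynomial for $C=O(\log\log n)$. We know of no earlier quasi-polynomial bound for a union of two polytopes with polynomially many facets under log-concave distributions. We also know of none in the Gaussian case at error $1/n$. Our guarantee concerns classification error, and we do not minimize the hinge-minimax risk itself.

The proof has two main steps. The first is a search for a few hidden hyperplanes. In any sub-population of a log-concave law, a direction with a noticeably non-Gaussian cumulant can be guessed up to inverse-polylogarithmic correlation, with inverse quasi-polynomial probability. We apply this to the *error* of our current estimate of a hyperplane. Either the error can be reduced, or it already acts on the data like Gaussian noise.

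The second step selects at most $C$ of the $CK$ hyperplanes, at most one per component, whose joint violation nearly fixes the label. Low-order cumulants could miss this region if it were a thin crack between components. We therefore select the hyperplanes one at a time, and use the Gaussian behavior of the errors to move away from each new boundary.

Several ingredients have earlier sources. Refining cells until their moments match a reference law is the approach of Diakonikolas et al. (2026a,b), which is the closest work in technique. Their cells gain a constrained direction at each refinement. Ours never have more than $C$ constrained directions, and refinement moves those directions. The polynomials in Lemma 1 were combined with the Poincaré inequality by Liu and Li (2022). Random Gaussian contraction of tensors follows Barak et al. (2015) and Ma et al. (2016). Lemma 3 uses the mollification method of Diakonikolas et al. (2010). The final covering steps follow Rivest (1987) and Gottlieb et al. (2018).

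Section 2 develops the search. Section 3 applies it to one intersection, and Section 4 to the latent model. Section 5 discusses the cost of training, and Section 6 lists open questions.

## 2. Search for Hidden Hyperplanes

We count arithmetic operations on real numbers, and treat Gaussian sampling and singular value decomposition as polynomial-time primitives. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. Inequalities between vectors are coordinatewise, and a scalar used as a vector denotes a constant vector.

### 2.1. Models and Distributions

**Definition 1** *A $K$-polytope is an intersection of at most $K$ half-spaces $\{x:w\cdot x\le b\}$ with $|w|=1$. We call the pairs $(w,b)$ its facets. A $(C,K)$-ensemble is a function*
$$F(x)=\Psi\big(\mathbb 1[x\in P_1],\dots,\mathbb 1[x\in P_C]\big),$$
*where the $P_i$ are $K$-polytopes and $\Psi$ maps $\{0,1\}^C$ to a known label set $\mathcal Y$ of size at most $2^C$.*

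The latent model of Raviv et al. (2018) is the case $\Psi=\mathrm{OR}$.

**Definition 2** *A probability measure $\mu$ on $\mathbb R^n$ is* standard *if it has a log-concave density, its mean has norm at most $1$, and $\|\mathrm{Cov}(\mu)-I\|_F\le 1/2$. For $M\ge1$, a measure $\nu$ is $M$-dominated if $\nu\le M\mu$ for some standard $\mu$.*

A sub-population of $\mu$ with frequency at least $1/M$ is $M$-dominated, however it was selected. The learner need not know $\mu$.

We use five known facts. In the first three, $X\sim\mu$ is standard and $c_0\ge1$ is an absolute constant.

- **(F1)** For a unit vector $u$, the density of $u\cdot X$ is at most $2$, and $\Pr(|u\cdot X|>3s)\le e^{1-s}$ for $s\ge0$ (Lovász and Vempala (2007), after rescaling).
- **(F2)** $\mathrm{Var}f(X)\le\rho^2\,\mathbb E|\nabla f(X)|^2$ for smooth $f$, with $\rho=c_0\sqrt{\log 2n}$ (Klartag (2023)).
- **(F3)** A polynomial $f$ of degree $k$ satisfies $\|f\|_{L^p(\mu)}\le(c_0p)^k\|f\|_{L^2(\mu)}$ for $p\ge2$ (Bourgain (1991); Nazarov et al. (2002)).
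- **(F4)** Under a Gaussian measure, a polynomial of degree $k$ satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$, and $\|f\|_2\le e^k\|f\|_1$ (O'Donnell (2014)).
- **(F5)** For $d_1\times d_2$ matrices $A_i$ and independent standard normals $g_i$, we have $\Pr(\|\sum g_iA_i\|\ge t)\le(d_1+d_2)e^{-t^2/2v}$, where $v=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$ (Tropp (2012)).

### 2.2. Cumulants of a Sub-Population

Let $S$ be a symmetric tensor of order $r$. We write $S[z]$ for its contraction with one vector $z$, and $S[y^r]$ for its value on $r$ copies of $y$. For $r\ge2$, let $\|S\|_\flat$ be the largest operator norm among its flattenings into $n^a\times n^{r-a}$ matrices, $1\le a\le r-1$.

**Definition 3** *The* excess cumulants *of a dominated probability measure $\nu$ are the symmetric tensors $T_k(\nu)$ defined, for $y$ near $0$, by*
$$\log\mathbb E_\nu e^{y\cdot X}-\tfrac12|y|^2=\sum_{k\ge1}T_k(\nu)[y^k].$$

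They all vanish for the standard Gaussian.

**Lemma 1** *Let $\nu$ be an $e^\lambda$-dominated probability measure, $\lambda\ge2$. Put $B=c_1\lambda\sqrt{\log 2n}$ for a sufficiently large absolute constant $c_1$. Then $\|T_k(\nu)\|_F\le B^k$ for $k=1,2$, and $\|T_k(\nu)\|_\flat\le B^k$ for $k\ge3$.*

**Proof** Let $\nu\le e^\lambda\mu$ with $\mu$ standard, and let $\Lambda(y)=\log\mathbb E_\mu e^{y\cdot X}$. Define symmetric tensor-valued polynomials $A_a$ of degree $a$ by
$$e^{y\cdot x-\Lambda(y)}=\sum_{a\ge0}A_a(x)[y^a].$$
Then $A_0=1$, and $\mathbb E_\mu A_a=0$ for $a\ge1$. Differentiating in $x$ gives $\partial_i\langle S,A_a\rangle=\langle S[e_i],A_{a-1}\rangle$ for symmetric $S$. Applying (F2) $a$ times, we get
$$\|\langle S,A_a\rangle\|_{L^2(\mu)}\le\rho^a\|S\|_F.\tag{1}$$
By symmetrization this holds for every $S$. Hence the $n^a\times n^b$ matrix $G_{ab}=\mathbb E_\mu A_a\otimes A_b$ has operator norm at most $\rho^{a+b}$.

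We first bound the cumulants of $\mu$, using
$$\Lambda(y+z)-\Lambda(y)-\Lambda(z)=\log\Big(1+\sum_{a,b\ge1}G_{ab}[y^a,z^b]\Big).$$
Fix $a,b\ge1$ with $k=a+b\ge3$, and compare the terms of bidegree $(a,b)$. The left side gives $\binom ka T_k(\mu)[y^a,z^b]$. The right side gives at most $2^k$ terms, indexed by pairs of compositions of $a$ and $b$, with coefficients of absolute value at most $1$. Each term is a Kronecker product of matrices $G_{a_ib_i}$, restricted to symmetric tensors on both sides. Its operator norm is at most $\rho^k$. Therefore $\|T_k(\mu)\|_\flat\le(2\rho)^k$. For $k=1,2$, Definition 2 gives $\|T_k(\mu)\|_F\le1$.

We now pass to $\nu$, using
$$\log\mathbb E_\nu e^{y\cdot X}-\Lambda(y)=\log\Big(1+\sum_{a\ge1}(\mathbb E_\nu A_a)[y^a]\Big).$$
For $\|S\|_F=1$, domination, (F3) and Eq. 1 give
$$|\mathbb E_\nu\langle S,A_a\rangle|\le e\,\|\langle S,A_a\rangle\|_{L^\lambda(\mu)}\le e(c_0\lambda\rho)^a.$$
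Expanding the logarithm yields $\|T_k(\nu)-T_k(\mu)\|_F\le(2ec_0\lambda\rho)^k$. The lemma follows, since $\|\cdot\|_\flat\le\|\cdot\|_F$. ■

### 2.3. Guessing a Non-Gaussian Direction

Algorithm 1 builds a seminorm that is small on random vectors and, with some probability, large on the hidden direction. It then returns a subgradient.

> **Algorithm 1** Guess a direction
>
> **Input:** samples from an $e^\lambda$-dominated $\nu$; a degree $d$; a threshold $\theta\in(0,1]$.
>
> 1. Choose $k\in\{1,\dots,d\}$ uniformly. Compute a symmetric estimate $S_0$ that satisfies $\|S_0-T_k(\nu)\|_F\le\theta^k/2$ with probability at least $1/2$.
> 2. If $k\le2$, let $N(z)=|S_0[z]|/\|S_0\|_F$.
> 3. If $k\ge3$, let $S_i=S_{i-1}[z_i]$ for $i\le k-2$, with independent standard Gaussian vectors $z_i$. Choose $S$ uniformly from $S_0,\dots,S_{k-3}$, and let $N(z)=\|S[z]\|_\flat/\|S\|_\flat$.
>
> **Output:** a subgradient $u$ of $N$ at a fresh standard Gaussian vector. If a denominator vanishes, output $0$.

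In step 3, a subgradient is obtained from the top singular vectors of a maximizing flattening.

**Lemma 2** *Let $B$ be as in Lemma 1, and put $\kappa=(\theta/B)^3/32$. Algorithm 1 outputs a vector with $|u|\le1$, in time and sample size $\exp(\mathrm{poly}(d,B/\theta))$. Suppose that $|y|\le1$ and $|T_k(\nu)[y^k]|\ge\theta^k$ for some $k\le d$. Then*
$$\Pr(u\cdot y\ge\kappa)\ge\exp(-\mathrm{poly}(d,B/\theta)).$$

**Proof** The tensor $T_k(\nu)$ is a combination of at most $2^d$ symmetrized products of moment tensors of order at most $d$, with coefficients at most $1$ in absolute value. By (F1), the coordinate moments of order at most $2d$ are bounded by $e^\lambda O(d)^{2d}$. Chebyshev's inequality therefore gives the stated cost for step 1. The other steps are linear algebra in dimension $n^d$.

Let $S$ be symmetric of order $r$, with $3\le r\le d$. Since $\langle S[z],U\otimes V\rangle=\langle S,(z\otimes U)\otimes V\rangle$, we have $\|S[z]\|_\flat\le|z|\,\|S\|_\flat$. Thus $N$ is a $1$-Lipschitz seminorm, as it also is for $k\le2$, and $|u|\le1$.

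For standard Gaussian $g$, each flattening of $S[g]$ has the form $\sum g_iA_i$. The two variance matrices in (F5) are Gram matrices of flattenings of $S$, so $v\le\|S\|_\flat^2$. With $\omega=\sqrt{2\log(4dn^d)}$, a union bound gives
$$\Pr\big(\|S[g]\|_\flat\le\omega\|S\|_\flat\big)\ge1/2.\tag{2}$$
Thus $\Pr(N(g)\le\omega)\ge1/2$. The same holds for $k\le2$, where $\mathbb EN(g)^2=1$.

Put $t=2\omega/\kappa$. We first analyze a shifted experiment, in which every Gaussian vector $g$ is replaced by $g+ty$. With probability at least $1/(2d)$, step 1 chooses the given $k$ and its estimate is accurate. Assume this happens. For $k\le2$, Lemma 1 gives $N(y)\ge(\theta/B)^k/4\ge2\kappa$.

For $k\ge3$, define the *signal* of a nonzero tensor of order $r\ge2$ as $|S[y^r]|/\|S\|_\flat$. It never exceeds $1$, and the signal of $S_0$ is at least $(\theta/B)^k/4$. Call a nonzero $S$ of order at least $3$ *good* if $\|S[y]\|_\flat\ge2\kappa\|S\|_\flat$.

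Suppose $S$ has positive signal and is not good. By Eq. 2 and the symmetry $g\mapsto-g$, with probability at least $1/4$ the event in Eq. 2 holds and $S[g][y^{r-1}]\cdot S[y^r]\ge0$. In that case $S'=S[g+ty]$ satisfies
$$|S'[y^{r-1}]|\ge t\,|S[y^r]|,\qquad\|S'\|_\flat\le(\omega+2t\kappa)\|S\|_\flat\le4t\kappa\|S\|_\flat.$$
So the signal grows by a factor of at least $1/(4\kappa)=8(B/\theta)^3$. This cannot happen $k-2$ times, because $3(k-2)\ge k$ and the signal would exceed $1$. Hence one of $S_0,\dots,S_{k-3}$ is good with probability at least $4^{-d}$. The algorithm selects it with probability at least $1/d$, and then again $N(y)\ge2\kappa$.

Finally, let $u$ be a subgradient at $g+ty$. When $N(g)\le\omega$,
$$u\cdot y\ge\frac{N(g+ty)-N(g)}t\ge N(y)-\frac{2\omega}t\ge\kappa.$$
The shifted experiment thus succeeds with probability at least $p=4^{-d}/(4d^2)$. It uses at most $d$ Gaussian vectors, so its likelihood ratio with respect to the true experiment has second moment at most $e^{dt^2}$. By Cauchy–Schwarz, the true experiment succeeds with probability at least $p^2e^{-dt^2}$. ■

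### 2.4. From Cumulants to Probabilities

We next show that small excess cumulants control even rare events, up to a constant factor and a small shift.

**Lemma 3** *For $q\ge1$ and $\gamma,\tau\in(0,1/2]$, there are explicit $d,1/\theta\le\mathrm{poly}(q,1/\gamma,\log(1/\tau))$ with the following property. Let $Z$ be a random vector with at most $q$ coordinates and a finite moment generating function near $0$. Let $\xi\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal. Suppose that, for all $\|a\|_1\le1$ and $1\le k\le d$, the coefficient of $s^k$ in*
$$\log\mathbb Ee^{s\,a\cdot Z}-\tfrac12s^2a^\top\Gamma a$$
*is at most $\theta^k$ in absolute value. Then for every vector $t$,*
$$\Pr(Z\ge t)\le2\Pr(\xi\ge t-\gamma)+\tau,\qquad\Pr(\xi\ge t)\le2\Pr(Z\ge t-\gamma)+\tau.$$

**Proof** Set
$$m=\lceil\log_2(20q/\tau)\rceil,\qquad\alpha=\frac{\gamma}{4\sqrt{2m}},\qquad\Omega=\frac{16m}\gamma.$$
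Let $d$ be the least even integer above $64q^2\Omega^2$, and let $\theta=\alpha/(30qd)$. Obtain $Z'$ and $\xi'$ from $Z$ and $\xi$ by adding independent $\mathcal N(0,\alpha^2I)$ noise.

We first prove that every non-negative polynomial $p$ of degree at most $d$ satisfies
$$\tfrac12\mathbb Ep(\xi')\le\mathbb Ep(Z')\le2\,\mathbb Ep(\xi').\tag{3}$$
Apply $(\Gamma+\alpha^2I)^{-1/2}$, so that $\xi'$ becomes a standard Gaussian $G$ and $Z'$ becomes a vector $V$. Define symmetric tensors $M_k$ by $\mathbb Ee^{y\cdot V-|y|^2/2}=\sum_kM_k[y^k]$. A unit vector $y$ corresponds to a vector $a$ with $\|a\|_1\le\sqrt q/\alpha$. Exponentiating the hypothesis gives $|M_k[y^k]|\le(2\theta\sqrt q/\alpha)^k$ for $k\le d$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach (1938)). So every entry of $M_k$ obeys this bound, and $\|M_k\|_F\le(2\theta q/\alpha)^k$.

Write $p$ in the new coordinates, and let $H_k$ be the Hermite tensors. Comparing coefficients in the definition of $M_k$ and integrating by parts gives
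$$\mathbb Ep(V)-\mathbb Ep(G)=\sum_{k=1}^d\langle M_k,\mathbb E\nabla^kp(G)\rangle=\sum_{k=1}^d\mathbb E\big[p(G)\langle M_k,H_k(G)\rangle\big].$$
Here $\|\langle M_k,H_k\rangle\|_2=\sqrt{k!}\,\|M_k\|_F$. By (F4),
$$\|\langle M_k,H_k\rangle\|_{2d}\le(2d)^{k/2}d^{k/2}(2\theta q/\alpha)^k\le10^{-k}.$$
By interpolation and (F4),
$$\|p\|_{2d/(2d-1)}\le\|p\|_1^{1-1/d}\|p\|_2^{1/d}\le e\,\mathbb Ep(G).$$
Hölder's inequality bounds the sum in absolute value by $(e/9)\,\mathbb Ep(G)$. This proves Eq. 3.

Now let $\eta$ have density proportional to $(\sin x/x)^{2m}$, and let $\varphi$ be its distribution function. The unnormalized density has mass at least $2\cdot2^{-m}$ on $[-1,1]$, and at most $4\cdot4^{-m}$ outside $[-2,2]$. Hence $\Pr(|\eta|>2)\le2\cdot2^{-m}$. The function $\varphi$ is entire of exponential type $2m$ and is bounded by $1$ on the real line. Bernstein's inequality gives $|\varphi^{(k)}|\le(2m)^k$ there (Boas (1954)).

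Put $f(z)=\prod_j\varphi\big(8(z_j-t_j)/\gamma+4\big)$. This is the probability that $z_j-\gamma\eta_j/8\ge t_j-\gamma/2$ for all $j$, with independent copies $\eta_j$ of $\eta$. Except with probability $4q2^{-m}$, both this perturbation and the Gaussian noise are at most $\gamma/4$ in every coordinate. Therefore
$$\Pr(Z\ge t)-4q2^{-m}\le\mathbb Ef(Z')\le\Pr(Z\ge t-\gamma)+4q2^{-m},\tag{4}$$
and the same holds for $\xi$.

All partial derivatives of $f$ of order $d$ are bounded by $\Omega^d$. Its Taylor polynomial $f_0$ of degree $d-1$ at the origin thus satisfies $|f-f_0|\le r$, where $r(z)=(q\Omega^2|z|^2)^{d/2}/d!$. Since $\mathbb E|\xi'|^d\le(2qd)^{d/2}$,
$$\mathbb Er(\xi')\le\big(\sqrt2\,eq\Omega/\sqrt d\big)^d\le2^{-m}.$$
The polynomial $p=f_0+r$ satisfies $0\le f\le p\le f+2r$. Applying Eq. 3 to $p$ and $r$ gives
$$\mathbb Ef(Z')\le2\,\mathbb Ef(\xi')+4\cdot2^{-m},\qquad\mathbb Ef(\xi')\le2\,\mathbb Ef(Z')+8\cdot2^{-m}.$$
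Together with Eq. 4, this proves both claims with additive error at most $20q2^{-m}\le\tau$. ■

### 2.5. The Search Algorithm

The search has parameters $q\ge1$ and $\gamma,\tau,\delta\in(0,1/2]$. It works with at most $2^q+1$ *populations*. A population is a sub-probability measure $\nu(\cdot)=\Pr(X\in\cdot,\ \mathcal A)$, where $X$ has an $M$-dominated law and $\mathcal A$ is an event that can be checked on each example. Take $d,\theta$ from Lemma 3, and put
$$R=6\log(eqM/\tau),\qquad N_0=\big(3R/(\gamma\delta)\big)^q,\qquad\pi_0=\tau/N_0.$$
Take $\kappa$ from Lemma 2 with $\lambda=\log(M/\pi_0)$.

The algorithm keeps a list $\hat w=(\hat w_1,\dots,\hat w_r)$ with $r\le q$. A *cell* of this list is a set
$$Q=\{x:\ c_j\le\hat w_j\cdot x<c_j+\gamma\delta\text{ for all }j\le r\},$$
where each $c_j$ is a multiple of $\gamma\delta$ and each interval meets $[-R,R]$. There are at most $N_0$ cells. The empty list has the single cell $\mathbb R^n$. A cell is *heavy* for $\nu$ if $\nu(Q)\ge\pi_0$. In that case the conditional law $\nu_Q$ is $e^\lambda$-dominated.

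**Definition 4** *Let $w=(w_1,\dots,w_r)$ be unit vectors, and put*
$$\sigma_j=\sqrt{|w_j-\hat w_j|^2+\delta^2},\qquad v_j=(w_j-\hat w_j)/\sigma_j.$$
*We call $\hat w$* regular *for $w$ if $|w_j-\hat w_j|\le1$ for all $j$, and*
$$|T_k(\nu_Q)[y^k]|\le\theta^k$$
*for every population $\nu$, every cell $Q$ heavy for $\nu$, every $k\le d$, and every $y=\sum_ja_jv_j$ with $\|a\|_1\le1$.*

A regular list has $|\hat w_j|\le2$. By (F1), each population then has mass at most $\tau$ outside all cells. Its light cells have total mass at most $\tau$ as well.

> **Algorithm 2** Search
>
> **Initialization:** the empty list, and $J=\lceil2\kappa^{-2}\log(2/\delta^2)\rceil$.
>
> For at most $q(J+1)+1$ steps, choose one of three actions uniformly. Skip an action that cannot be carried out.
>
> - *Stop.*
> - *Append* the zero vector to the list, if $r<q$.
> - *Refine.* Choose uniformly a population $\nu$, a cell $Q$, an index $j\le r$, a sign, and a power of two $s\in[\kappa\delta/2,2]$. Run Algorithm 1 on $\nu_Q$, by rejection sampling with a budget sufficient for heavy cells. Add $\pm su$ to $\hat w_j$.
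>
> **Output:** the current list.

For the analysis we use a *guide*, which knows the target and the past of the run. It keeps the hidden list $w$, initially empty. Whenever $\hat w$ is regular for $w$, the guide either stops or appends a unit vector to $w$. It appends at most $q$ times. A run *follows* the guide if it appends and stops exactly when the guide does, and no $\sigma_j$ ever increases.

**Lemma 4** *There is an explicit $L=\mathrm{poly}\big(q,1/\gamma,\log(nM/(\delta\tau))\big)$ such that Algorithm 2 runs in time $e^L$ and follows any given guide with probability at least $e^{-L}$.*

**Proof** Suppose the run has followed the guide so far and $\hat w$ is not regular. Since $\hat w_j$ started at zero and $\sigma_j$ has not increased, $|w_j-\hat w_j|\le1$. So some $\nu,Q,k,y$ violate the cumulant condition, and $|y|\le1$.

By Lemma 2, with probability $\exp(-\mathrm{poly})$ the next step refines using this $\nu$ and $Q$, and obtains $u\cdot y\ge\kappa$. Then $\pm u\cdot(w_j-\hat w_j)\ge\kappa\sigma_j$ for some index and sign. With inverse-polynomial probability, the step uses that index and sign together with $s\in[\kappa\sigma_j/2,\kappa\sigma_j]$. This decreases $\sigma_j^2$ by at least
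$$2s\kappa\sigma_j-s^2\ge\kappa^2\sigma_j^2/2.$$
Since $\delta^2\le\sigma_j^2\le2$, each index admits at most $J$ such steps.

When $\hat w$ is regular, the algorithm copies the guide's action with probability $1/3$. Multiplying these bounds over at most $q(J+1)+1$ steps gives the success probability. The time bound follows from Lemma 2. ■

We now describe what regularity provides. Fix offsets $b_j$. Let $g_1,g_2,\dots$ be standard normals, independent of each other and of the data. They appear only in the analysis, and the probabilities below average over them. Put
$$E(t)=\{w_j\cdot x+\delta g_j-b_j\ge t_j\sigma_j\text{ for all }j\le r\}.$$
Let $\Gamma_{ij}=v_i\cdot v_j+\mathbb 1[i=j]\,\delta^2/\sigma_j^2$. This is a covariance matrix with unit diagonal. For $\xi\sim\mathcal N(0,\Gamma)$ and a cell $Q$ with left endpoints $c_j$, put
$$\Phi_Q(t)=\Pr\big(\xi_j\ge t_j+(b_j-c_j)/\sigma_j\text{ for all }j\le r\big).$$

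**Lemma 5** *Let $\hat w$ be regular for $w$. The following hold for every $t\in\mathbb R^r$.*

*(i) If $Q$ is heavy for $\nu$, then*
$$\nu_Q(E(t))\le2\Phi_Q(t-2\gamma)+\tau,\qquad\Phi_Q(t)\le2\nu_Q(E(t-\gamma))+\tau.$$

*(ii) If $Q$ is heavy for both $\nu$ and $\nu'$, then*
$$\nu_Q(E(t))\le4\nu'_Q(E(t-3\gamma))+3\tau.$$

*(iii) For every population $\nu$, index $l\le r$ and $0\le s\le1/R$,*
$$\nu(E(t))\le20\,\nu\big(E(t+s\Gamma e_l-3\gamma)\big)+15\tau.$$

**Proof** For $X\sim\nu_Q$, let $Z_j=v_j\cdot X+\delta g_j/\sigma_j$. With $y=\sum_ja_jv_j$,
$$\log\mathbb Ee^{s\,a\cdot Z}-\tfrac12s^2a^\top\Gamma a=\sum_ks^kT_k(\nu_Q)[y^k].$$
So Lemma 3 applies to $Z$. On $Q$, the quantity $(w_j\cdot X+\delta g_j-b_j)/\sigma_j$ exceeds $Z_j+(c_j-b_j)/\sigma_j$ by an amount in $[0,\gamma]$. This gives (i). Combining the two halves of (i) gives (ii).

For (iii), the law of $\xi-s\Gamma e_l$ has density $e^{-s\xi_l-s^2/2}$ with respect to the law of $\xi$. This density is at least $1/5$ when $\xi_l\le R$, and $\Pr(\xi_l>R)\le\tau$. Hence $\Phi_Q(t)\le5\Phi_Q(t+s\Gamma e_l)+\tau$ for every $t$. With (i), this gives
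$$\nu_Q(E(t))\le20\,\nu_Q\big(E(t+s\Gamma e_l-3\gamma)\big)+13\tau$$
on heavy cells. Multiply by $\nu(Q)$ and sum. The remaining mass is at most $2\tau$. ■

## 3. K-Hyperplane Classifier

We first treat one intersection. Let $\mathcal D_+$ be the positive class and $\mathcal D_-$ the background. The two may overlap, so the background can consist of unlabeled data. Define
$$\mathrm{OPT}_K=\inf\{\mathcal D_-(P):\ P\text{ is a }K\text{-polytope with }\mathcal D_+(P)=1\}.$$

**Theorem 6** *Let $\mathcal D_+$ and $\mathcal D_-$ be $M$-dominated distributions, and let $\epsilon\in(0,1/2]$. Given $K,M,\epsilon$ and samples from both, an algorithm runs in time $\exp(\log^{O(1)}(nKM/\epsilon))$ and outputs an intersection $\hat P$ of at most $\lceil K\ln(4/\epsilon)\rceil$ half-spaces. With probability at least $0.95$,*
$$\mathcal D_+(\hat P)\ge1-\epsilon,\qquad\mathcal D_-(\hat P)\le\mathrm{OPT}_K+\epsilon.$$

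**Proof** Put
$$T=\lceil K\ln(4/\epsilon)\rceil,\quad\eta=\frac\epsilon{8T},\quad R_1=3\log\frac{eM}\eta,\quad\delta_1=\frac\eta{2M(2R_1+1)}.$$
By (F1), both distributions satisfy $\Pr(|z\cdot X|>R_1|z|)\le\eta$ for every $z$. Let $p_*$ be the probability that a standard normal exceeds $R_1+3$. We run Algorithm 2 with the single population $\nu=\mathcal D_+$ and with
$$q=1,\qquad\gamma=1/2,\qquad\tau=\min\{\eta,p_*\}/4,\qquad\delta=\delta_1/R.$$
Each output $\hat w$ contributes the candidates $\{\hat w\cdot x\le c\}$, for all multiples $c$ of $\gamma\delta$ in $[-4R_1,4R_1]$.

Fix a $K$-polytope $P$ with $\mathcal D_+(P)=1$ and $\mathcal D_-(P)\le\mathrm{OPT}_K+\epsilon/8$. Let $H=\{w\cdot x\le b\}$ be one of its half-spaces. Necessarily $b\ge-R_1$. If $b>R_1$, dropping $H$ adds at most $\eta$ to the background probability. So assume $|b|\le R_1$.

Consider the guide that appends $w$ and then stops. A run that follows it returns a regular $\hat w$, with associated scale $\sigma\le\sqrt2$. Take the candidate $\hat H=\{\hat w\cdot x\le c\}$ with
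$$b-(R_1+1)\sigma\le c\le b-R_1\sigma.$$
We claim that
$$\mathcal D_-(\hat H\setminus H)\le\eta,\qquad\mathcal D_+(\hat H^c)\le2\eta.\tag{5}$$
The first bound holds because $(w-\hat w)\cdot x>R_1\sigma$ on $\hat H\setminus H$. For the second we consider two cases.

1. Suppose $\sigma\le\delta_1$. Apart from mass $\eta$, the positives outside $\hat H$ satisfy $b-(2R_1+1)\delta_1\le w\cdot x\le b$. By (F1), this slab has mass at most $\eta$.

2. Suppose $\sigma>\delta_1$. A heavy cell $Q$ with left endpoint at least $c$ would have $\Phi_Q(3/2)\ge p_*$. Since positives satisfy $w\cdot x\le b$, the event $E(1)$ forces $g_1\ge\sigma/\delta\ge R$. So $\nu_Q(E(1))\le\tau$, and Lemma 5(i) gives $p_*\le3\tau$, which is false. No such cell exists, and hence $\mathcal D_+(\hat H^c)\le2\tau$.

By Lemma 4, $O(e^L\log 2K)$ runs produce such a candidate for every remaining facet, with probability at least $0.99$. Estimate $\mathcal D_+(\hat H^c)$ for all candidates to within $\eta$, and keep those with estimate at most $3\eta$. The candidates in Eq. 5 are kept. Any $T$ kept candidates together lose at most $4\eta T\le\epsilon$ of the positives.

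Next, draw a background sample that is accurate to $\epsilon/8$ on every intersection of at most $T$ candidates. Hoeffding's inequality and a union bound show that both estimation steps fit the time bound and succeed with probability at least $0.99$.

Select up to $T$ kept candidates greedily, each time removing as many of the remaining background points as possible. By Eq. 5, some intersection of at most $K$ kept candidates has background probability at most $\mathrm{OPT}_K+\epsilon/4$. Each greedy step shrinks the empirical excess over this intersection by a factor of $1-1/K$. After $T$ steps the excess is at most $\epsilon/4$. Adding the two sampling errors of $\epsilon/8$ proves the bound. ■

## 4. Latent Classifier

With several components, a facet need not bound the whole positive class, so the argument of Section 3 does not apply. Instead, we show that the search finds a cell on which the label is nearly constant.

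### 4.1. Finding a Nearly Pure Cell

Let $\epsilon\in(0,1/2]$, and set
$$\beta=\frac\epsilon{2560\,CK},\qquad q=C,\qquad\tau=\beta^{C+2},\qquad\delta=\frac\tau{4CKM},\qquad\gamma=\frac1{6\cdot8^CR}.$$
Recall that $R$ depends only on $q$, $M$ and $\tau$.

Let $(X,Y)\in\mathbb R^n\times\mathcal Y$ have an $M$-dominated marginal. Suppose $\Pr(Y\ne F(X))\le\tau$ for some $(C,K)$-ensemble $F$. For a known region $U$, we use the populations
$$\nu(\cdot)=\Pr(X\in\cdot\cap U),\qquad\nu^y(\cdot)=\Pr(X\in\cdot\cap U,\ Y\ne y),\quad y\in\mathcal Y.$$

**Lemma 7** *Suppose $\Pr(X\in U)\ge\epsilon/4$. With probability at least $e^{-L}$, Algorithm 2 returns a list that has a cell $Q$ satisfying, for some label $y$,*
$$\nu(Q)\ge8\pi_0/\epsilon,\qquad\nu^y(Q)\le(\epsilon/8)\,\nu(Q).\tag{6}$$

**Proof** Put $s_r=8^{-r}/R$ and $m_r=(\epsilon/4)\beta^r$. We construct a guide whose hidden vectors are normals of facets $(w_j,b_j)$ from distinct components. Whenever the list has length $r$ and is regular, it will satisfy
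$$\nu(E(s_r))\ge m_r.\tag{7}$$
For $r=0$ this is the hypothesis.

At a regular list, the guide looks for a facet $(w,b)$ of an unused component with
$$\nu\big(E(s_r/2)\cap\{w\cdot x+\delta g_{r+1}\ge b\}\big)\ge40m_{r+1}.\tag{8}$$
It appends such a facet if one exists, and otherwise stops. By Lemma 4, it suffices to consider a run that follows this guide.

*The guide appends a facet.* Wait until the longer list is regular. No $\sigma_j$ has increased, so the first $r$ conditions in Eq. 8 have only become weaker. Thus $\nu(E(t))\ge40m_{r+1}$ for $t=(s_r/2,\dots,s_r/2,0)$.

Apply Lemma 5(iii) with $l=r+1$ and $s=s_r/4$. We have $|\Gamma_{jl}|\le1$, $\Gamma_{ll}=1$ and $3\gamma\le s_{r+1}$. Therefore every coordinate of $t+s\Gamma e_l-3\gamma$ is at least $s_r/4-s_{r+1}=s_{r+1}$. Since $\tau\le m_C$,
$$\nu(E(s_{r+1}))\ge(40m_{r+1}-15\tau)/20\ge m_{r+1}.$$
This preserves Eq. 7.

*The guide stops.* Let $y$ be the label that $\Psi$ assigns to points outside all used components and inside all unused ones. On $E(s_r/2)$, the event $Y\ne y$ requires one of three things.

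1. The label differs from $F(X)$. This has mass at most $\tau$.
2. For a selected facet, or for a facet of an unused component, $|w\cdot x-b|\le\delta|g|$, where $g$ is the corresponding normal variable. By (F1), this has mass at most $4CKM\delta=\tau$.
3. A facet of an unused component has $w\cdot x+\delta g_{r+1}\ge b$. Since Eq. 8 fails for each such facet, this has mass at most $40CKm_{r+1}$.

Consequently,
$$\nu^y(E(s_r/2))\le40CK\beta m_r+2\tau.\tag{9}$$

Suppose that no cell satisfies Eq. 6 with this $y$. Then every cell with $\nu(Q)\ge8\pi_0/\epsilon$ has $\nu^y(Q)>(\epsilon/8)\nu(Q)$, and so it is heavy for both $\nu$ and $\nu^y$. Since $3\gamma\le s_r/2$, Lemma 5(ii) gives
$$\nu(Q\cap E(s_r))\le\frac{32}\epsilon\,\nu^y(Q\cap E(s_r/2))+3\tau\nu(Q).$$
The other cells have total $\nu$-mass at most $8\tau/\epsilon$, and at most $\tau$ lies outside all cells. Summing, and using Eqs. 7 and 9,
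$$m_r\le\frac{32}\epsilon(40CK\beta m_r+2\tau)+4\tau+\frac{8\tau}\epsilon\le\frac{m_r}2+\frac{76\tau}\epsilon.$$
But $76\tau/\epsilon=76\beta^{C+2}/\epsilon<m_C/2\le m_r/2$. This is a contradiction. ■

### 4.2. Training Algorithm

> **Algorithm 3** Latent training
>
> **Input:** $C,K,M,\epsilon$ and labeled examples.
>
> **Initialization:** $U=\mathbb R^n$ and an empty decision list.
>
> **Training:** repeat for at most $2/\pi_0+1$ rounds, using fresh examples.
>
> 1. Estimate $\Pr(X\in U)$ to within $\epsilon/8$. Stop if the estimate is at most $3\epsilon/8$.
> 2. Run Algorithm 2 independently $\lceil e^L\log(200/\pi_0)\rceil$ times. For all resulting cells $Q$ and all labels $y$, estimate $\nu(Q)$ and $\nu^y(Q)$ to within $\epsilon\pi_0/20$.
> 3. Choose a pair whose estimates satisfy $\hat\nu(Q)\ge\pi_0$ and $\hat\nu^y(Q)\le(\epsilon/4)\hat\nu(Q)$. Stop if there is none. Otherwise append the rule "if $x\in Q$, predict $y$" and replace $U$ by $U\setminus Q$.
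>
> **Output:** the decision list, with an arbitrary default label.

**Theorem 8** *Let $\epsilon\in(0,1/2]$, and let $(X,Y)\in\mathbb R^n\times\mathcal Y$ have an $M$-dominated marginal. Suppose that some $(C,K)$-ensemble $F$ satisfies*
$$\Pr(Y\ne F(X))\le\Big(\frac\epsilon{2560\,CK}\Big)^{C+2}.$$
*Then Algorithm 3 has time and sample size*
$$\exp\big(2^{O(C)}\log^{O(1)}(nKM/\epsilon)\big).$$
*It outputs a decision list $h$ with $(CKM/\epsilon)^{O(C^2)}$ rules, each testing an intersection of at most $2C$ half-spaces. With probability at least $0.95$, $\Pr(h(X)\ne Y)\le\epsilon$.*

**Proof** Choose the sample sizes so that all estimates of a round are accurate, except with probability $\pi_0/200$. If step 1 does not stop, then $\Pr(X\in U)\ge\epsilon/4$. By Lemma 7, step 2 then finds a pair satisfying Eq. 6, except with probability $\pi_0/200$. The total failure probability over all rounds is below $0.05$. Assume that no failure occurs.

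A pair satisfying Eq. 6 passes the test in step 3. Conversely, every pair that passes has $\nu(Q)\ge\pi_0/2$ and
$$\nu^y(Q)\le\frac\epsilon4\nu(Q)+\frac{\epsilon\pi_0}{10}\le\frac\epsilon2\nu(Q).$$
So at most $2/\pi_0$ rules are appended, and the algorithm stops in step 1. The rules act on disjoint regions and together err with probability at most $\epsilon/2$. The default label is used with probability at most $\epsilon/2$.

Finally, $1/\pi_0=(CKM/\epsilon)^{O(C^2)}$ and $1/\gamma=8^C\cdot O(C\log(CKM/\epsilon))$. Lemma 4 gives $L=2^{O(C)}\log^{O(1)}(nKM/\epsilon)$. By Hoeffding's inequality, the total cost is polynomial in $e^L$, $1/\pi_0$, $2^C$ and $1/\epsilon$. ■

**Corollary 9** *Let $\mu$ be an unknown log-concave density on $\mathbb R^n$, with arbitrary mean and covariance. With success probability at least $0.9$:*

*(i) Theorem 8 holds for $X\sim\mu$, with $M=1$.*

*(ii) Theorem 6 holds for $\mathcal D_-=\mu$ and any distribution $\mathcal D_+\le M\mu$.*

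**Proof** Whiten the data using the empirical mean and covariance of $\mathrm{poly}(n)$ samples from $\mu$. Consider coordinates in which $\mu$ is isotropic. By (F1) and Chebyshev's inequality, with probability at least $0.99$ the two estimates have Euclidean and Frobenius error at most $1/10$. The whitened law is then standard. Polytopes and ensembles are preserved by affine maps, so both theorems apply. ■

### 4.3. Mapping the Classifier to a Neural Network

The output has the same first two layers as the network of Raviv et al. (2018), with threshold activations. The first layer evaluates the hyperplanes. The second has one AND unit for each cell $Q_i$. Treat the default as a last rule with cell $\mathbb R^n$, and give class $y$ the score
$$\sum_{i:\,y_i=y}2^{-i}\,\mathbb 1[x\in Q_i].$$
The first rule that fires outweighs all later rules together, so the largest score reproduces the list. This covers both the binary and the multi-class case.

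## 5. Training Efficiency

The number of hyperplanes evaluated at test time does not depend on the dimension. It is at most $\lceil K\ln(4/\epsilon)\rceil$ in Theorem 6. In Theorem 8 it is polynomial in $K$, $M$ and $1/\epsilon$ for fixed $C$. Training needs only empirical moments, singular vectors and counting, and the runs of the search within a round are independent.

The logarithmic exponents in the training time are large, and we have not optimized them. The sample size is also quasi-polynomial. The results are therefore statements about complexity, and they do not explain the small-sample behavior observed by Raviv et al. (2018).

Some super-polynomial cost may be unavoidable. Diakonikolas et al. (2026a) prove a statistical query lower bound of $n^{\Omega(\log(K/\epsilon))}$ for the related problem of learning an intersection from positive and imperfect unlabeled examples. We prove no lower bound for our setting.

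## 6. Conclusions and Future Work

We showed that any function of a fixed number of polytopes is learnable in quasi-polynomial time under every log-concave density. In particular, a union of intersections of half-spaces can be learned without knowing the assignment of examples to components. For one component, the output is itself a polytope, with only a logarithmic factor more facets than the comparator.

Three questions remain open. The factor $2^{O(C)}$ in the exponent arises because Lemma 7 loses a constant fraction of its margin at each component, and we do not know whether $\mathrm{poly}(C)$ suffices. For $C\ge2$, we do not recover the components themselves. Finally, Theorem 8 tolerates only a small noise rate, and Theorem 6 competes only with polytopes that contain the whole positive class. We do not know whether fully agnostic guarantees are possible at constant accuracy in quasi-polynomial time.

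## References

J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 1938.

B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*, 2015.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

J. Bourgain. On the distribution of polynomials on high dimensional convex sets. In *Geometric Aspects of Functional Analysis*. Springer, 1991.

I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026a.

I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026b.

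L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719, 2018.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1), 2009.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*, 2016.

F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *Algebra i Analiz*, 14(2), 2002.

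R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

D. Raviv, T. Hazan, and M. Osadchy. Hinge-minimax learner for the ensemble of hyperplanes. *Journal of Machine Learning Research*, 19:1–30, 2018.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *Journal of the ACM*, 57(6), 2010.
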